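# The Order of Evolving Tasks Is Worth Two Parameters per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for evolving tasks pool the samples of neighbouring tasks, and they must be told the order of the tasks and the covariance of the changes. This paper determines what each piece of information is worth in the Gaussian form of the random-walk model of Álvarez, Mazuelas and Lozano (2025). As the number of tasks grows, withholding the order raises the optimal squared error by at most the cost of estimating two scalars per task. This holds for every number of features and every covariance, and the constant two cannot be improved. A polynomial-time algorithm pays only a polylogarithmic number of scalars per task and per feature. Withholding the covariance can cost much more, and we find the optimal rate for every spectrum of slow changes. When no few directions dominate the change, a polynomial-time algorithm that is told neither the order nor the covariance nearly attains that rate.

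## 1. Introduction

Multi-task learning usually treats the tasks as exchangeable. Álvarez, Mazuelas and Lozano (2025) instead model the mean vectors of the tasks as a random walk and estimate them by forward and backward recursions. With $n$ samples per task and expected quadratic change $d$, their effective sample size (ESS) reaches order $\sqrt{n/d}$.

This gain is credited to exploiting the order of the tasks and adapting to each direction of change. However, it is measured against single-task learning, and the recursions are optimal only when they receive the true size of the changes. Two questions therefore remain. How much of the gain is out of reach for a method that treats the tasks as exchangeable? How much survives when the directions and speeds of change must be learned?

**Related work:** Feldman, Gupta and Frigyik (2014) and Marienwald, Fermanian and Blanchard (2021) estimate many mean vectors without an order. They compare tasks in pairs, which with $m$ features resolves squared distances only down to order $\sqrt m/n$. For $k$ equally spaced tasks, exponential weighting over all orders costs $O(\log k)/n$ per task (Leung and Barron, 2006; Dalalyan and Salmon, 2012), but takes exponential time.

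In statistical seriation (Flammarion, Mao and Rigollet, 2019) and clustering (Even, Giraud and Verzelen, 2024), known efficient methods can be polynomially worse than exhaustive search. Issartel, Giraud and Verzelen (2024) give an optimal efficient method for similarity matrices with independent entrywise noise. We borrow from that literature the comparison of two items through left and right reference sets, and the spectral initialization of Atkins, Boman and Hendrickson (1998).

Filtering with unknown covariances has been studied from Mehra (1970) to Talebi, Taghvaei and Mesbahi (2023). Our estimator for a known order follows the blockwise singular value shrinkage of Efron and Morris (1972) and Matsuda (2024). We know of no earlier matching bounds for every spectrum, and no guarantee when the order is also unknown.

**Our contribution:**

- We prove that the order is asymptotically worth at most two parameters per task, and that this bound is sharp (Theorem 1).
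- We give a polynomial-time algorithm that, without the order, matches the forward and backward recursions with leading constant one (Theorem 2).
- We determine the price of an unknown covariance for every spectrum (Theorem 3).
- We attain that rate in polynomial time without the order, up to additive terms (Theorem 4).

Section 2 fixes the model. Sections 3 and 4 treat an unknown order, and Section 5 treats an unknown covariance. The proofs are in the appendices.

## 2. Preliminaries

This section states the model and the benchmark.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi=I-\mathbf 1\mathbf 1^\top/k$ centres across tasks. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\ell=\log(3km)$.

### 2.1 Problem formulation

Let $B$ be a Brownian motion in $\mathbb R^m$ with $\operatorname{Cov}B(t)=tD$. The eigenvalues of $D$ are $\lambda_1\ge\dots\ge\lambda_m$. The tasks occur at independent times $T_1,\dots,T_k$, uniform on $[0,k]$, and

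$$\theta_j=\theta_0+B(T_j),\qquad y_j=\theta_j+\xi_j,\qquad \xi_j\sim N(0,I). \tag{1}$$

The times, the path and the noises are independent, and $\theta_0$ is unknown.

Sorted by time, (1) is the state-space model of Álvarez et al. with Gaussian noises. The vectors $\theta_j$ and $y_j$ are the expectation and sample average of the whitened features, multiplied by $\sqrt n$. Thus $D$ plays the role of their $nd$, and $D\preceq I$ is the regime in which pooling matters. Unsorted, the same tasks are exchangeable.

The risk of an estimator is

$$\mathcal E=\sup_{\theta_0}\frac1k\sum_j\mathbb E\|\hat\theta_j-\theta_j\|^2 .$$

Estimating one scalar per task costs one unit, and single-task learning costs $m$. The ESS is therefore $nm/\mathcal E$.

This risk also controls minimax risk classifiers, whose error bound is affine in the mean vector. Minimizing that bound over parameters of norm at most $b$, with $\hat\theta_j$ in place of $\theta_j$, loses at most $2b\|\hat\theta_j-\theta_j\|/\sqrt n$.

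### 2.2 Forward and backward learning with known times

For $t\in\mathbb R^k$ and an eigenvalue $\lambda$, let

$$K_t=-\tfrac12\Pi\,(|t_i-t_j|)_{i,j}\,\Pi,\qquad \Gamma_t=I+\lambda K_t .$$

Along an eigenvector of $D$, the forward and backward recursions map the observations $z\in\mathbb R^k$ to $z-\Gamma_T^{-1}\Pi z$. They are the limit of Bayes rules for diffuse priors on $\theta_0$, so they are minimax when $T$ and $D$ are known. We call their risk $\mathcal E_{\rm ord}$. We use the standard identity

$$Q_t(z):=z^\top\Pi\,\Gamma_t^{-1}\Pi z=\min_f\Big\{\sum_j(z_j-f(t_j))^2+\frac1\lambda\int f'^2\Big\}. \tag{2}$$

For $D\preceq I$,

$$\max\Big\{\frac15\sum_i\sqrt{\lambda_i},\ \frac mk\Big\}\le\mathcal E_{\rm ord}\le 2\sum_i\sqrt{\lambda_i}+\frac mk. \tag{3}$$

Indeed, given $T$, one coordinate has total error $1+\operatorname{tr}(I-\Gamma_T^{-1})$. Comparison with averages over intervals of length $\lambda^{-1/2}$ shows that $\operatorname{tr}(I-\Gamma_T^{-1})\le2k\sqrt\lambda$. The error at task $j$ is the reciprocal of $\min\{\sum_if(T_i)^2+\lambda^{-1}\int f'^2:f(T_j)=1\}$. A tent function of half-width $\lambda^{-1/2}$ and Jensen's inequality give the lower bound.

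The matrix $K_0=K_{(1,\dots,k)}$ is the pseudo-inverse of the path Laplacian. Its unit eigenvectors are $v_f(j)\propto\cos(\pi f(j-\frac12)/k)$. For $f\ge1$ the eigenvalues are $1/(4\sin^2(\pi f/2k))\le k^2/f^2$.

## 3. Effective sample sizes without the order

This section compares $\mathcal E_{\rm ord}$ with $\mathcal E_{\rm free}$, the smallest risk of an estimator that knows $D$ and sees only $y_1,\dots,y_k$.

**Theorem 1.** *For every $m$ and every $D$ of rank at least three, as $k\to\infty$,*

$$\max\{\mathcal E_{\rm ord},\,2-o(1)\}\ \le\ \mathcal E_{\rm free}\ \le\ \mathcal E_{\rm ord}+2+o(1).$$

*Proof.* See Appendix A.

For smaller rank the upper bound is immediate: keep $y_j$ on the range of $D$ and average all tasks on its complement. By (3), the limiting value of $\mathcal E_{\rm ord}$ vanishes as $D\to0$. Hence the constant two is sharp for every $m\ge3$.

In terms of sample sizes, the theorem reads

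$$\frac1{\mathrm{ESS}_{\rm free}}\le\frac1{\mathrm{ESS}_{\rm ord}}+\frac{2+o(1)}{nm},\qquad \mathrm{ESS}_{\rm free}\le\Big(\frac12+o(1)\Big)nm .$$

The order therefore matters only when the number of pooled tasks is at least comparable to the number of features. With 400 features and a tenfold gain in ESS, discarding the order raises the limiting error by at most five percent.

The constant is the dimension of a Brownian path, in the spirit of the MMSE dimension of Wu and Verdú (2011). That reading explains the lower bound, where the path is given. The upper bound is less expected, since it holds however poorly the path can be estimated.

## 4. Efficient implementation

This section recovers the times from coarse scales to fine ones.

An *ordering* gives each task a position in $\{1,\dots,k\}$. Its *displacement* is the largest difference between the position of a task and its rank in time, for the better of the two directions of time.

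Adding to each observed scalar an independent $N(0,JI-\mathbf 1\mathbf 1^\top)$ vector of length $J$ produces $J$ *copies* of the data, with independent noises of variance $J$. We take $J\lesssim\ell$. Each step below uses fresh copies $y'$ and $y''$, and $\bar y'_S$ denotes an average over a set $S$ of tasks.

**Start.** Compute the first principal direction $u$ of $y'$, and sort the tasks by $\langle y''_i,u\rangle$.

**Halving at scale $p$.** Pairs whose positions differ by more than $2p$ keep their relative order. For any other pair $i,j$:

1. Take $20p$ consecutive positions centred at the smaller of their positions, shifted if needed to fit in $\{1,\dots,k\}$.
2. Let $L$ and $R$ be the tasks in the first and last $4p$ of these positions.
3. Judge $i$ earlier than $j$ if $\langle y''_j-y''_i,\bar y'_R-\bar y'_L\rangle>0$, and later otherwise.

Then sort the tasks by the number of tasks judged earlier. The scale $p$ descends through the powers of two, starting in $[k/200,k/100]$.

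**Timing at scale $h$.** Cut the ordering into blocks $I_1,\dots,I_M$ of between $2h$ and $4h$ tasks, and pick $a_b\in I_b$. Let $\nu$ be the trace of $D$ on the coordinates in use. Put $\hat t=0$ on the first three blocks. For $3\le b\le M-3$ and $i\in I_{b+1}$, put

$$\hat t_i=\hat t_{a_b}+\nu^{-1}\langle y''_i-y''_{a_b},\ \bar y'_{I_{b+3}}-\bar y'_{I_{b-2}}\rangle .$$

On the last two blocks put $\hat t=\hat t_{a_{M-2}}$.

**Algorithm 1.**

1. Diagonalize $D$. Estimate coordinates with $\lambda\le k^{-2}$ by the mean over all tasks. Group the others into dyadic ranges $\lambda\in(d/2,d]$.
2. In a group with at most $C\ell$ coordinates, return the observations.
3. Split every other group into two halves. For each half, with trace $\nu$, let $h$ be the first power of two above $C(\ell/\sqrt d+\ell^2/\nu)$.
4. If $k\le200h$, estimate the other half by the mean over all tasks.
5. Otherwise apply Start, Halving down to displacement $h$, and Timing to this half. Run the forward and backward recursions on the other half with times $\hat t$.

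**Theorem 2.** *For all $k$, $m$ and $D\preceq I$, Algorithm 1 runs in polynomial time and has risk at most*

$$\mathcal E_{\rm ord}+C\ell^5+C\ell^2\,\frac mk .$$

*Proof.* See Appendices B and C.

For $D=\lambda I$, the recursions pool about $W=\lambda^{-1/2}$ tasks. Algorithm 1 has the same ESS up to a factor $1+o(1)$ once $m\gg W\ell^5$ and $k\gg W\ell^2$. Pairwise distances resolve windows of that length only when $m\gtrsim W^2$.

## 5. Extension to an unknown covariance

This section removes the knowledge of $D$. Define

$$\Lambda_r=\sum_{i>r}\lambda_i,\qquad r_*=\min\{r\ge1:k^2\Lambda_r\le mr^2\},\qquad \rho=\sum_i\sqrt{\lambda_i}+\frac{m\,r_*}{k}.$$

For $D\preceq I$ we have $r_*\le\min\{m,k\}$.

**Block thresholding.** Expand the ordered observations in the basis $v_f$. Split the frequencies into blocks $[0,m),[m,2m),[2m,4m),\dots$. In each resulting $m\times b$ matrix, delete the singular values below $C\sqrt{m+b}$. Then transform back.

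**Theorem 3.** *Let $D\preceq I$.*

1. *Block thresholding, which uses the order but not $D$, has risk at most $C\rho$.*
2. *Every estimator, even one given the times and the spectrum, has risk at least $c\rho$ under some covariance $UDU^\top$ with $U$ orthogonal.*

*Proof.* See Appendix D.

By (3), multidimensional adaptation adds the cost of learning $r_*$ vectors from the pooled sample. For example, if $r\ll m$ eigenvalues equal $\lambda$ and the others vanish, then

$$\rho\asymp\frac mk+\min\Big\{r\sqrt\lambda+\frac{mr}k,\ \sqrt{mr\lambda}\Big\}.$$

The last expression is the risk of one common window for all directions. The risk with known $D$ is reached only when $k\gtrsim m/\sqrt\lambda$.

When the order is also unknown, we learn the order and the directions alternately.

**Subspace step at scale $p$.** Let $h=\lceil C\ell\rceil p$ and $F=\lfloor k/2h\rfloor$. Take $F$ disjoint blocks of $2h$ consecutive positions. The *contrast* of a block is the sum over its second half minus the sum over its first half, divided by $\sqrt{2h}$. Form the $m\times F$ matrix of contrasts of a fresh copy. Let $V$ be spanned by its left singular vectors with singular value above $\zeta=C\sqrt{\ell(m+F)}$.

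**Algorithm 2.**

1. Make three copies, and split the first into $O(\ell)$ further copies. Apply Start and set $V=\mathbb R^m$.
2. At each scale, branch between keeping $V$ and replacing it by the Subspace step (when $F\ge1$). Apply Halving to the data projected on $V$. Altogether this produces $O(k)$ orderings.
3. On the second copy, run block thresholding along each ordering. Add three more candidates: the copy itself, its mean over tasks, and the whole matrix thresholded at $C\sqrt{m+k}$.
4. Return the candidate closest to the third copy.

**Theorem 4.** *Algorithm 2 runs in polynomial time and uses neither the order nor $D$. If $D\preceq I$ and $\operatorname{tr}D\ge C\ell\|D\|$, its risk is at most*

$$C\big(\rho+\ell\operatorname{tr}D+\ell^7\big).$$

*Proof.* See Appendix E.

If $\|D\|\le\ell^{-2}$, then $\ell\operatorname{tr}D\le\rho$. If also $\rho\ge\ell^7$, Algorithm 2 is within a constant factor of the minimax risk for estimators that are given the times and the spectrum.

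## 6. Conclusion

With many features, most of the gain from evolving tasks comes from the geometry of the tasks, and that geometry reveals their order. The order is asymptotically worth at most two parameters per task, while the directions of change cost about $mr_*$ parameters in total.

These results concern the Gaussian model (1) and the average error over tasks that all have samples. They do not cover prediction for a task without samples. We leave open whether the constant two is attainable in polynomial time, and whether Theorem 4 needs its condition on $\operatorname{tr}D/\|D\|$.

## Appendix A. Proof of Theorem 1

Here $\theta_0=0$, $\mathsf h$ is differential entropy, and constants may depend on $D$ and $s$. The idea is that strengthening the signal is equivalent to spreading the tasks out in time, and sparser tasks cannot be dated more precisely.

For $N$ tasks with times uniform on $[0,L]$, put $H(N,L)=\mathsf h(T\mid y,B(L))$. Since $I(T;y\mid B(L))\le\mathsf h(y)-\mathsf h(\xi)$,

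$$\log L-\tfrac m2\log(1+L\|D\|)\le H(N,L)/N\le\log L. \tag{4}$$

**Step 1: three properties of $H$.**

(a) *$H(N,L)/N$ is nonincreasing in $N$.* By Han's (1978) inequality, it is at most the average of $\mathsf h(T_S\mid y,B(L))/|S|$ over subsets $S$ of any fixed size. Replacing $y$ by $y_S$ can only increase these entropies.

(b) *If $[0,L]$ is cut into intervals of lengths $L_b$ containing $N_b$ tasks, then $H(N,L)\ge\sum_b\mathbb E H(N_b,L_b)$.* To see this, condition on the interval of each task and on $B$ at the cut points. After subtracting $B$ at the left endpoints, the intervals give independent experiments.

(c) *$H(k,sk)\le Ck$ for fixed $s$.* We bound entropy by cross-entropy with the following density for $T$. Choose the first task and its time uniformly. Choose the successor of task $i$ among the unused tasks with probability proportional to $e^{-\|y_j-y_i\|^2}$. Choose standard exponential gaps. This gives

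$$H(k,sk)\le\log(sk^2)+sk+(sk\operatorname{tr}D+2mk)+k\,\mathbb E\log\sum_je^{-\|y_j-y_1\|^2}.$$

For $j\ne1$,

$$\mathbb E[e^{-\|y_j-y_1\|^2}\mid T]=\det(5I+2|T_j-T_1|D)^{-1/2}\le(1+\lambda_3|T_j-T_1|)^{-3/2}.$$

The right side is integrable over the line, so the sum has bounded expectation. Jensen's inequality proves (c).

**Step 2: comparison of two densities of tasks.** Fix $s<1$ and $k_0$, and let $a(k_0)=H(k_0,sk_0)/k_0$. Cut $[0,k]$ into intervals of length $sk_0$ and a remainder. By (a) and (4),

$$H(N,sk_0)\ge Na(k_0)-CN\log k_0\cdot\mathbb I\{N>k_0\}.$$

The count in a full interval is binomial with mean $sk_0$, so $\mathbb E[N\,\mathbb I\{N>k_0\}]$ is exponentially small in $k_0$. By (4), the contribution of the remainder is bounded below independently of $k$. Hence (b) gives

$$\liminf_k H(k,k)/k\ge a(k_0)-o(1)\qquad(k_0\to\infty).$$

Since $a$ is bounded above by (c),

$$H(k,sk)-H(k,k)\le o(k). \tag{5}$$

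**Step 3: upper bound.** Let $Y_u=\Pi(\sqrt u\,\theta+\xi)$. By Brownian scaling, this is the centred data for times uniform on $[0,uk]$. We claim that

$$I(T;Y_u)=k\log(uk)-H(k,uk)+O(\log k).$$

The discrepancy comes from revealing $\bar y$ and $B(L)$, where $L=uk$. It consists of two terms,

$$I(T;\bar y\mid\Pi y)\le\mathsf h(\bar y)-\mathsf h(\bar\xi),\qquad I(T;B(L)\mid y)\le I(B(L);y\mid T).$$

Each is at most $\frac m2\log(1+kL\|D\|)$. For the second, condition also on the Brownian bridge, which is independent of $B(L)$.

Let $M(u)$ and $M_T(u)$ be the minimum mean squared errors of $\Pi\theta$ given $Y_u$ and given $(Y_u,T)$. For $X$ with finite second moment and independent standard Gaussian noise, Guo, Shamai and Verdú (2005) prove

$$\frac{d}{du}I(X;\sqrt uX+\xi)=\frac12\,\mathbb E\big\|X-\mathbb E[X\mid\sqrt uX+\xi]\big\|^2 .$$

Since $I(T;Y_u)=I(\Pi\theta;Y_u)-I(\Pi\theta;Y_u\mid T)$, inequality (5) yields

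$$\int_s^1\big(M(u)-M_T(u)\big)\,du\le2k\log(1/s)+o(k).$$

For $u\le1$ we have $M(u)\ge M(1)$. We also have $M_T(u)\le M_T(1)/u$, because the signal is Gaussian given $T$. Thus

$$(1-s)M(1)\le\big(M_T(1)+2k\big)\log(1/s)+o(k).$$

Now $\mathcal E_{\rm ord}=(m+M_T(1))/k\le m$. The estimator $\bar y+\mathbb E[\Pi\theta\mid Y_1]$ shows that $\mathcal E_{\rm free}\le(m+M(1))/k$. Letting $k\to\infty$ and then $s\uparrow1$ proves the upper bound.

**Step 4: lower bound.** Clearly $\mathcal E_{\rm free}\ge\mathcal E_{\rm ord}$. Now reveal $B$, which makes the tasks independent. Let $M_B(u)$ be the minimum mean squared error of $\theta_1$ given $B$ and $\sqrt u\,\theta_1+\xi_1$. Then $\mathcal E_{\rm free}\ge M_B(1)$.

For $T_1$ uniform on $[0,L]$, let

$$g(L)=\mathsf h(T_1\mid y_1,B)=\frac m2+\mathbb E\log\int_0^Le^{-\|y_1-B(t)\|^2/2}\,dt .$$

The calculation in (c) bounds $g$ from above, and $g$ satisfies the bounds in (4). Revealing the interval that contains $T_1$ gives $g(L)\ge\sum_b(L_b/L)g(L_b)$. Therefore $\liminf_{L\to\infty}g(L)\ge g(L_0)$ for every $L_0$, and $g$ has a finite limit.

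For $s>1$, scaling and the identity of Step 3 give

$$(s-1)M_B(1)\ge\int_1^sM_B(u)\,du=2\log s-2\big(g(sk)-g(k)\big).$$

Let $k\to\infty$ and then $s\downarrow1$. ∎

## Appendix B. Recovering the order

In the remaining proofs, tasks are labelled in time order. The law of the increments is invariant under time reversal. We impose every probabilistic event for both directions and argue for the direction found by Start.

"With high probability" means with probability at least $1-(3km)^{-10}$. Constants are chosen large enough to absorb the union bounds.

Bernstein's inequality for interval counts and for Gaussian quadratic forms gives, with high probability and for all $i,j$,

$$\big||T_i-T_j|-|i-j|\big|\lesssim\sqrt{\ell|i-j|}+\ell, \tag{6}$$

$$\|\theta_i-\theta_j\|^2=\nu|T_i-T_j|\Big(1+O\big(\sqrt{\ell\|D\|/\nu}\big)\Big), \tag{7}$$

where $\nu=\operatorname{tr}D\ge\ell\|D\|$.

Fix a small absolute constant $\gamma$, and then $p_0=C\ell$. Call $x_1,\dots,x_k\in\mathbb R^q$ *regular* if

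$$\big|\|x_i-x_j\|^2-\nu|i-j|\big|\le\gamma\nu\max\{|i-j|,p_0\}\quad\text{for all }i,j.$$

If $\nu\ge C\ell\|D\|$, then (6) and (7) make $\theta$ regular, even with $\gamma/2$ in place of $\gamma$. In the next two lemmas, $x$ is a fixed regular sequence observed through fresh copies.

**Lemma 5.** *If $k\ge C\ell$, $k\nu\ge C\ell^2$ and $k^2\nu\ge C\ell q$, then Start has displacement at most $k/200$ with high probability.*

*Proof.* Let $X$ be the centred $k\times q$ matrix of the $x_i$. Regularity gives $\|XX^\top-\nu K_0\|\le\gamma\nu k^2$. The noise matrix has norm at most $C\sqrt{\ell(k+q)}\le\gamma k\sqrt\nu$.

The top eigenvalue $\sigma^2$ of $\nu K_0$ and its spectral gap both have order $\nu k^2$. By the Davis–Kahan theorem, for a suitable sign, the vector $r=Xu\pm\sigma v_1$ satisfies $\|r\|\lesssim\gamma k\sqrt\nu$.

Moreover $|r_i-r_j|^2\lesssim\nu\max\{|i-j|,p_0\}$. Averaging over the $\gamma k$ indices nearest to $i$ gives $|r_i|\lesssim\sqrt{\gamma\nu k}$. The second copy adds an error $O(\ell)$ to each score, which is no larger.

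Entries of $\sigma v_1$ at distance at least $k/200$ differ by at least $c\sqrt{\nu k}$. For small $\gamma$, all such pairs are sorted correctly. ∎

**Lemma 6.** *Suppose the displacement is at most $p$, where $p_0\le p\le k/100$, $\nu p\ge C\ell^2$ and $\nu^2p^3\ge C\ell^3q$. Then Halving has displacement at most $p/2$ with high probability.*

*Proof.* Pairs whose positions differ by more than $2p$ are already in the correct order. Consider another pair with $j-i\ge p/4$. Every $l\in L$ precedes every $r\in R$, and polarization gives

$$\langle x_j-x_i,x_r-x_l\rangle=\nu\,\big|[i,j]\cap[l,r]\big|+O(\gamma\nu p).$$

If the window was not shifted, the overlap is $j-i$.

If it was shifted at the left end, all of $R$ still follows $j$, and $L$ contains the tasks $1,\dots,p/8$. These form a fraction $1/32$ of $L$ and have overlap at least $p/8$. The right end is symmetric.

In every case $\langle x_j-x_i,\bar x_R-\bar x_L\rangle\ge\nu p/512$.

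With high probability $\|\bar y'_R-\bar y'_L\|^2\lesssim\nu p+\ell q/p$. Gaussian tail bounds, applied to each copy in turn, bound the noise in the comparison by

$$C\ell\sqrt{\nu p+\ell q/p}. \tag{8}$$

This is smaller than $\nu p/512$, so all pairs at distance at least $p/4$ are judged correctly. The count for task $i$ is then within $p/4$ of $i-1$. Sorting these counts gives displacement at most $p/2$. ∎

## Appendix C. Proof of Theorem 2

The mean over all tasks has risk at most $1/k+k\lambda$ per coordinate. Step 1 of the algorithm therefore costs $O(m/k)$. There are $O(\ell)$ groups, and each small group costs $O(\ell)$.

Consider a half of a large group, with $q\ge C\ell$ coordinates and trace $\nu\asymp qd$. If $k\le200h$, the cost is of order at most $q/k+k\nu\lesssim\ell^2q/k+\ell^2$. Otherwise Lemmas 5 and 6 apply at every scale used, and give displacement at most $h$.

**Accuracy of the times.** Tasks in non-adjacent blocks are in the correct order. By polarization, (7) and (8), every $i\in I_{b+1}$ with $3\le b\le M-3$ satisfies

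$$\big|(\hat t_i-\hat t_{a_b})-(T_i-T_{a_b})\big|\lesssim\delta:=h\sqrt{\ell/q}+\ell\sqrt{h/\nu}.$$

Call these tasks interior, and put $e_i=\hat t_i-T_i$. Summing along blocks gives

$$|e_i-e_j|\le C\delta+\varepsilon|T_i-T_j|,\qquad \varepsilon=C\delta/h\le\tfrac12,$$

for interior $i,j$. Define

$$g(x)=\min_{j\ \rm interior}\{e_j+\varepsilon|x-T_j|\},\qquad t_i=T_i+g(T_i).$$

Then $g$ is $\varepsilon$-Lipschitz. We have $|\hat t_i-t_i|\le C\delta\le h$ for interior tasks, and $|\hat t_i-t_i|\lesssim h$ for the other $O(h)$ tasks. By (6), every interval of length $h$ contains $O(h)$ of the $t_i$ and $O(h)$ of the $\hat t_i$.

**Excess error.** Take a coordinate of the other half. Given $T$, it is independent of $\hat t$. By orthogonality of the posterior mean, its conditional total excess error is

$$\|(\Gamma_{\hat t}^{-1}-\Gamma_T^{-1})\Gamma_T^{1/2}\|_F^2 .$$

We pass from $T$ to $t$, and then from $t$ to $\hat t$.

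*From $T$ to $t$.* The quadratic form of $K_T$ is a sum of gap lengths times squared partial sums. Hence $(1-\varepsilon)K_T\preceq K_t\preceq(1+\varepsilon)K_T$, and in particular $\Gamma_T\preceq2\Gamma_t$.

Put $E=\Gamma_T^{-1/2}(\Gamma_T-\Gamma_t)\Gamma_T^{-1/2}$ and $A=I-\Gamma_T^{-1}$. Both $\varepsilon A-E$ and $\varepsilon A+E$ are positive semidefinite, so the trace of their product is nonnegative. Therefore

$$\|(\Gamma_t^{-1}-\Gamma_T^{-1})\Gamma_T^{1/2}\|_F^2\le2\|E\|_F^2\le2\varepsilon^2\operatorname{tr}A^2\lesssim\varepsilon^2k\sqrt d. \tag{9}$$

*From $t$ to $\hat t$.* Let $r_i(x)=|t_i-x|-|\hat t_i-x|$. Then

$$|t_i-t_j|-|\hat t_i-\hat t_j|=r_i(t_j)+r_j(\hat t_i).$$

Use $(\Gamma_{\hat t}^{-1}-\Gamma_t^{-1})\Gamma_t^{1/2}=\Gamma_{\hat t}^{-1}(\Gamma_t-\Gamma_{\hat t})\Gamma_t^{-1/2}$. Bounding the first summand by rows and the second by columns gives

$$\|(\Gamma_{\hat t}^{-1}-\Gamma_t^{-1})\Gamma_T^{1/2}\|_F^2\lesssim d^2\sum_i\big[Q_t(r_i(t))+Q_{\hat t}(r_i(\hat t))\big]. \tag{10}$$

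The function $r_i$ has slope $\pm2$ between $t_i$ and $\hat t_i$, and is constant on either side. Taking $f=r_i$ in (2) bounds both terms by $C|t_i-\hat t_i|/d$. For interior $i$, we may instead spread the change linearly over an interval of length $h$. This gives the bound $C\delta^2(h+1/(dh))\lesssim\delta^2h$.

Add (9) and (10), sum over the coordinates, and use $h\ge d^{-1/2}$. The excess risk is at most a constant times

$$\nu\min\{d\delta^2h,\ h\}+\nu h^2/k .$$

If $h\lesssim\ell/\sqrt d$, this is $O(\ell^4+\ell^2q/k)$. Otherwise $h\lesssim\ell^2/\nu$, and it is $O(\ell^2)$.

On the failure event, the conditional excess error per coordinate is at most $\operatorname{tr}\Gamma_T\le2k^2$, so that event contributes negligibly. Summing over the groups completes the proof. ∎

## Appendix D. Proof of Theorem 3

We use the oracle inequality for singular value thresholding (see Bunea, She and Wegkamp, 2011). If an $a\times b$ matrix $X$ is observed in i.i.d. centred Gaussian noise of variance at most three, thresholding at $C\sqrt{a+b}$ gives

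$$\mathbb E\|\hat X-X\|_F^2\lesssim\min_A\big\{\|X-A\|_F^2+(a+b)\operatorname{rank}A\big\}+e^{-(a+b)}. \tag{11}$$

**Upper bound.** The sorted increments are uncorrelated, with covariance $\frac k{k+1}D$. Hence $x_f=\sum_jv_f(j)\theta_j$ satisfies $\mathbb Ex_fx_f^\top\preceq k^2D/f^2$ for $f\ge1$.

In the first block, let $A$ keep the columns $f\le r_*$ and project the others on the top $r_*$ eigenvectors of $D$. Its rank is at most $2r_*+1$, and its expected squared residual is at most $k^2\Lambda_{r_*}/r_*\le mr_*$. This block costs $O(mr_*)$.

In the block starting at $b\ge m$, project on the eigenvectors with $\lambda_i>b^2/k^2$. This costs $C\sum_i\min\{b,\lambda_ik^2/b\}$. The sum over dyadic $b$ is $O(k\sum_i\sqrt{\lambda_i})$. Dividing by $k$ proves part 1.

**Lower bound.** By (3), it remains to prove the bound $cmr_*/k$ when $r_*\ge3$. Take $\theta_0=0$ and $U$ uniform on the orthogonal group. Reveal the times and the unrotated $m\times k$ matrix of means. Let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values, padded with zeros.

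The problem is then to estimate $Z=(\sigma_iu_i)_i$ from $Z+\xi$, where $(u_i)$ is a uniform orthonormal basis. Let $\hat Z$ be the posterior mean, and let $e_i\le\sigma_i^2$ be its expected squared error in column $i$.

For $i<j$ with $\sigma_i>0$, rotating the pair $(u_i,u_j)$ moves $Z$ with velocity $V_{ij}$. The only nonzero columns of $V_{ij}$ are $\sigma_iu_j$ in place $i$ and $-\sigma_ju_i$ in place $j$. These matrices are orthogonal to each other and to $Z$, and $\|V_{ij}\|_F^2\le2\sigma_i^2$.

The expectation $\mathbb E\langle\hat Z,V_{ij}\rangle$ is invariant under the rotation. Differentiating it gives

$$\mathbb E\big[\langle\hat Z-Z,V_{ij}\rangle\langle\xi,V_{ij}\rangle\big]=(\sigma_i^2-e_i)+(\sigma_j^2-e_j).$$

The Cauchy–Schwarz and Bessel inequalities now yield

$$\sum_ie_i\ge\frac14\sum_{i:\sigma_i>0}(m-i)\Big(1-\frac{e_i}{\sigma_i^2}\Big)^2 .$$

For each $i$, either $e_i\ge\sigma_i^2/2$ or the bracket is at least $1/2$. Since the $\sigma_i$ decrease,

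$$\sum_ie_i\gtrsim\sum_i\min\{\sigma_i^2,m-i\}\gtrsim m\sum_i\frac{\sigma_i^2}{\sigma_i^2+m}. \tag{12}$$

Put $r=r_*-1$, so that $\Lambda_r>mr^2/k^2$. Let $F=\lfloor r/2\rfloor$, and let $x_1,\dots,x_F$ be the contrasts of the unrotated means on disjoint blocks of $2\lfloor k/2F\rfloor$ consecutive tasks.

Given $T$, these contrasts are independent with laws $N(0,s_fD)$. Each $s_f$ is a nonnegative combination of uniform spacings, with $\mathbb Es_f\gtrsim k^2/r^2$ and $\mathbb Es_f^2\le2(\mathbb Es_f)^2$.

Given $T$ and the other contrasts, the squared distance from $x_f$ to their span is a Gaussian quadratic form with mean at least $s_f\Lambda_r$. Two applications of the Paley–Zygmund inequality show that it exceeds $cm$ with probability at least $c$. On that event,

$$a_f:=x_f^\top\Big(mI+\sum_{f'\ne f}x_{f'}x_{f'}^\top\Big)^{-1}x_f\ge c .$$

The contrasts use orthonormal weights, so their singular values are dominated by the $\sigma_i$. By the Sherman–Morrison formula, the last sum in (12) is at least $\sum_fa_f/(1+a_f)$. Its expectation is at least $cF\gtrsim r_*$. ∎

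## Appendix E. Proof of Theorem 4

**Selection.** Let $\theta^*$ be the best candidate and $\hat\theta$ the selected one. Expanding the inequality that defines $\hat\theta$ bounds $\|\hat\theta-\theta^*\|$ by $2\|\theta^*-\theta\|$ plus twice the largest of $O(k)$ unit projections of the third noise. Selection therefore costs a constant factor and $O(\ell/k)$. The unprocessed copy is a candidate, so failure events contribute negligibly.

Write $\nu=\operatorname{tr}D$. The mean over tasks has risk $O(m/k+k\nu)$. The approximation of rank $2r_*+1$ in Appendix D also applies to the whole matrix. By (11), thresholding the whole matrix has risk $O(\rho+r_*)$.

We may thus assume $k\nu\ge C\ell^7$ and $r_*\ge C\ell^7$. Then $k\ge r_*$ and $k^2\nu>m(r_*-1)^2$, so Lemma 5 applies. Put $A=C(\ell\rho+\ell^5)$.

**Claim.** *Suppose the displacement is at most $p\ge p_0$, that $\nu p\ge A$, and that $h=\lceil C\ell\rceil p$ satisfies $\nu h^2\le m$. With high probability, the Subspace step gives $\dim V\lesssim\nu h^2$, and the projection of $\theta$ on $V$ is regular.*

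*Proof.* The assumptions give $F\ge C\ell$. Define

$$\kappa=\frac{\zeta^2}{Fh^2},\qquad\psi=\sum_i\min\{\lambda_i,\kappa\},\qquad S=D+\kappa I .$$

Then $\operatorname{tr}(DS^{-1})\le\psi/\kappa\le cF$.

We also have $\kappa\lesssim\ell(m/(kh)+h^{-2})$ and $h\Lambda_{r_*}\le\sqrt{m\Lambda_{r_*}}\le mr_*/k$. Therefore

$$h\psi\lesssim\ell\sum_i\min\Big\{h\lambda_i,\ \frac mk+\frac1h\Big\}\lesssim\ell\rho .$$

Since $\nu p\ge A$, it follows that $\ell\psi\le c\gamma\nu$. By (6) and Gaussian concentration, with high probability,

$$\kappa\|S^{-1/2}(\theta_i-\theta_j)\|^2\lesssim\ell\psi\max\{|i-j|,p_0\}\quad\text{for all }i,j. \tag{13}$$

Let $X$ and $X^\circ$ be the matrices of noiseless contrasts in the current order and in the true order. Given $T$, the columns of $X^\circ$ are $\sqrt{s_f}\,g_f$, where the $g_f$ are independent $N(0,D)$ vectors and $s_f\gtrsim h^2$ by (6).

An $m\times F$ matrix with independent centred Gaussian columns of covariance at most $\Sigma\preceq I$ has norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt F+u$, except with probability $e^{-u^2/2}$. If the covariances equal $\Sigma$ and $F\ge C(\operatorname{tr}\Sigma+\ell)$, the sample covariance is within $1/4$ of $\Sigma$ with high probability (Koltchinskii and Lounici, 2017). The second fact, applied to $S^{-1/2}g_f$, gives

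$$\|X^{\circ\top}e\|\ge ch\sqrt F\,\|S^{1/2}e\|\quad\text{whenever }e^\top De\ge\kappa\|e\|^2. \tag{14}$$

Column $f$ of $X-X^\circ$ is $\sqrt{2h}$ times a convex combination of signed increments. Each increment spans at most $p$ ranks and has an endpoint in block $f$. By convexity, it suffices to bound matrices with one such increment per column, and there are at most $(2k^2)^F$ of them.

In each such matrix the odd columns are independent given $T$, and so are the even columns. Every column has covariance at most $CpD$. The first fact with $u=C\sqrt{F\ell}$ therefore gives

$$\|S^{-1/2}(X-X^\circ)\|\lesssim\sqrt{hpF\ell},$$

simultaneously for all orderings with displacement at most $p$. As $h\ge C\ell p$, inequality (14) also holds for $X$, with half the constant.

With high probability the noise in the contrast matrix has norm at most $\zeta/2$. Hence $\|X^\top e\|\le2\zeta$ for every unit vector $e\perp V$. By (14), all such vectors satisfy $e^\top Se\lesssim\kappa$. Thus, for every $x$,

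$$\|P_{V^\perp}x\|^2\lesssim\kappa\|S^{-1/2}x\|^2 .$$

Together with (13) and $\ell\psi\le c\gamma\nu$, this proves regularity.

Finally, $\dim V$ is at most the number of singular values of $X$ above $\zeta/2$. At most $\psi/\kappa$ eigenvalues of $D$ exceed $\kappa$. By (13), the projection of $X$ on the remaining eigenvectors has squared Frobenius norm $O(Fh^2\ell\psi)$. Therefore $\dim V\lesssim\ell\psi/\kappa\lesssim\nu h^2$. ∎

**A successful branch.** While $\nu p\ge A$, keep $V=\mathbb R^m$ if $\nu h^2>m$, and use the Subspace step otherwise. In both cases the projected sequence is regular and $\dim V\lesssim\ell^2\nu p^2$. Since $\nu p\ge C\ell^5$, Lemma 6 halves the displacement. Stop at any time if $p<p_0$.

Once $\nu p<A$, keep the current $V$. Its dimension is $O(\ell^2A^2/\nu)$. This is also true if no round has been run, because $m\le\nu k^2$. Lemma 6 continues to apply until

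$$\nu p\lesssim\nu\ell+\ell^2+\ell^{5/3}A^{2/3}\lesssim\nu\ell+\rho+\ell^7 .$$

By regularity, the means listed in this ordering differ from the means listed in true order by $O(k\nu p)$ in total squared norm. The second copy is independent of the ordering given the path and the times. Applying (11) with the approximating matrices of Appendix D shows that block thresholding along this ordering has risk $O(\rho+\nu p)$. ∎
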